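# Bayes-Optimal Meta Bayesian Optimization with Fewer Training Functions than Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces the *leave-one-in Bayesian optimization* (LOI-BO) algorithm, which uses $N$ functions drawn from an unknown *Gaussian process* (GP) prior to act almost as well as the Bayes-optimal policy for that prior. With $T$ noisy queries on $n$ points, its reward falls short of the optimum by $O(\log T\sqrt{d\log(nN)/N})$ times the expected range of the objective. Here $d$ is the effective dimension of the prior, which is at most its rank and at most twice its maximum information gain. No form is assumed for the mean or the kernel, and $N$ can be far smaller than $T$. Earlier guarantees for Gaussian priors require more training functions than queries, or estimate the prior in total variation at a cost quadratic in the dimension. The key idea is that an empirical prior is a random projection of the true one. This projection preserves the value of every adaptive strategy, and it would be exactly well specified if the objective were one of the training functions. We show how to simulate that situation from noisy queries. A lower bound matches our rate up to logarithmic factors.

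## 1. Introduction

*Bayesian optimization* (BO) owes its sample efficiency to the prior placed on the objective. Given the prior and a query budget, the best possible behavior is that of the *Bayes-optimal* policy. In practice the prior is unknown, and *meta BO* learns it from related objectives that were studied earlier.

Wang et al. (2018) analyzed this approach for an arbitrary unknown GP prior, and Wang et al. (2024) developed it into a pre-training method. Their regret bounds concern particular acquisition functions and require the number $N$ of training functions to exceed the number $T$ of queries. Tamar et al. (2022) and Rimon et al. (2022) asked how many training tasks guarantee approximately Bayes-optimal behavior. Their bounds cover general task distributions and are exponential in the horizon or the dimension. Simchowitz et al. (2021) bound the effect of a wrong prior through total variation distance. Estimating a $p$-dimensional Gaussian in that distance takes order $p^2$ samples (Devroye et al., 2020).

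These requirements are restrictive when complete training functions are scarce and noisy queries are plentiful. Two examples are:

(a) An agency holds a few dozen complete surveys of a pollutant, and locates this season's peak using thousands of cheap probes.

(b) A laboratory has exhaustively characterized a few devices, and tunes each new one using many short measurements.

This leads to the following question: *How many training functions are needed to match the Bayes-optimal policy of a GP prior with effective dimension $d$, when the horizon is arbitrary?*

We show that the answer is $d/\varepsilon^2$ for accuracy $\varepsilon$, up to logarithmic factors. The upper bound is attained by the LOI-BO algorithm (Section 3), which plans under one empirical prior and executes the plan with the help of a second. With so few samples, the fitted prior is easy to distinguish from the true one, so an optimal policy for it cannot be assumed to work on real observations. Our main technical contribution is an online transformation of the real observations into a sequence that is statistically close to what the plan expects.

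## 2. Notations and Preliminaries

**Problem Setting.** Let $\mathcal X$ be a set of $n\ge2$ points and let $P=\mathrm{GP}(\mu,k)$ be an unknown prior on it. The learner is given independent training functions $f_1,\dots,f_N\sim P$ in full. The objective $f\sim P$ is a further independent draw. In iteration $t=1,\dots,T$, the learner queries $x_t\in\mathcal Q\subseteq\mathcal X$ and observes $y_t=f(x_t)+\sigma\zeta_t$. The $\zeta_t$ are independent standard normals and $\sigma>0$ is known. Finally, the learner outputs $\hat x\in\mathcal A\subseteq\mathcal X$ and earns $f(\hat x)$.

Standard BO has $\mathcal Q=\mathcal A=\mathcal X$. Under the *simple* criterion, $\hat x$ is chosen freely. Under the *cumulative* criterion, $\mathcal Q=\mathcal A$ and $\hat x$ is the query made at an independent uniformly random time. Our upper bounds cover both unless stated otherwise. Let $\mathrm{OPT}(P)$ be the largest expected reward of a policy that knows $P$. We measure losses against
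$$W\triangleq\mathbb E\,\mathrm{osc}(f),\qquad \mathrm{osc}(g)\triangleq\max_{\mathcal A}g-\min_{\mathcal A}g .$$
Every learner is within $W$ of $\mathrm{OPT}(P)$. By convexity and symmetry, $\mathrm{osc}(\mu)\le W$ and $\mathbb E\,\mathrm{osc}(f-\mu)\le W$.

We write $\lambda\triangleq\log(eT)$, and $\Delta(a,b)$ for the standard deviation of $f(a)-f(b)$. Norms are Euclidean or spectral. The letters $C,c$ denote positive absolute constants that may change between lines.

**Effective Dimension.** A *design* is a sequence $X\in\mathcal Q^T$. Let $g_X\triangleq(g(x_t))_t$, $k_X(a)\triangleq(k(x_t,a))_t$ and $K_X\triangleq(k(x_s,x_t))_{s,t}$. Put $\Sigma_X\triangleq K_X+\sigma^2I$ and
$$d_T\triangleq\max_{X\in\mathcal Q^T}\mathrm{tr}(K_X\Sigma_X^{-1}).$$
Then $d_T\le\min\{T,\ \mathrm{rank}\,k,\ 2\gamma_T\}$, where $\gamma_T\triangleq\max_X\frac12\log\det(I+\sigma^{-2}K_X)$ is the maximum information gain. Throughout, $d\ge\max\{1,d_T\}$.

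**Innovations and Plans.** Let $\mathrm{chol}(\cdot)$ be the lower triangular Cholesky factor with positive diagonal. Put $L_X\triangleq\mathrm{chol}(\Sigma_X)$ and $\ell_X(a)\triangleq L_X^{-1}k_X(a)$. Row $t$ of $L_X$ and coordinate $t$ of $\ell_X(a)$ depend only on $x_1,\dots,x_t$.

Under any policy, the *innovations* $\xi\triangleq L_X^{-1}(y-\mu_X)$ are independent standard normals, and the posterior mean of $f(a)$ is $\mu(a)+\langle\ell_X(a),\xi\rangle$ (Lemma 6). A *plan* $\pi$ chooses $x_t$ from a random seed $U$ and $\xi_{<t}$, and chooses $\hat x$ from $(U,\xi)$, subject to the criterion. Its value is
$$J_P(\pi)\triangleq\mathbb E\big[\mu(\hat x)+\langle\ell_X(\hat x),\xi\rangle\big],\qquad\xi\sim\mathcal N(0,I_T).$$
When $P$ is known, observations and innovations determine each other online. Hence $\mathrm{OPT}(P)=\max_\pi J_P(\pi)$, and the set of plans does not depend on $P$.

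**Training Batches.** A *batch* with known parameter $h$ consists of independent functions
$$\bar f\sim\mathrm{GP}(\mu,hk),\qquad g_1,\dots,g_{M-1}\sim\mathrm{GP}(0,k).$$
Any $M$ training functions yield a batch with $h=1/M$. Take $\bar f$ to be their mean, and obtain the $g_i$ from an orthonormal basis of the coefficient vectors that sum to zero.

Fully observed training tasks are also assumed by Tamar et al. (2022) and Rimon et al. (2022). Wang et al. (2018) allow noisy training values and unknown $\sigma$, which we do not.

## 3. Leave-One-In Bayesian Optimization

LOI-BO uses two independent batches. The *planning part* selects a plan from the first. The *execution part* uses the second to supply that plan with innovations.

### 3.1 Prior Estimation as Random Projection

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$, so that a centered sample is $g_i=\langle\phi(\cdot),\theta_i\rangle$ with $\theta_i$ standard normal. The empirical kernel of $m$ samples is then the Gram matrix of a Gaussian random projection of $\phi$ to $\mathbb R^m$. Kharkovskii et al. (2020) transferred a BO guarantee through such a projection, for GP-UCB on projected inputs with diagonally dominant kernel matrices. To handle every plan, we need the projection to preserve the following quantities.

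**Definition 1.** A kernel $k'$ is *$\eta$-accurate* if, for all $X\in\mathcal Q^T$ and $a,b\in\mathcal A$,

- (A1) $\|L_X^{-1}(K'_X-K_X)L_X^{-\top}\|\le\eta$;
- (A2) $\|L_X^{-1}[(k'_X-k_X)(a)-(k'_X-k_X)(b)]\|\le\eta\,\Delta(a,b)$;
- (A3) $\mathrm{tr}(\Sigma_X^{-1}K'_X)\le\eta^2M$.

Let $S(g)\triangleq\max_X\|L_X^{-1}g_X\|$.

**Lemma 1.** *There are absolute constants $c_0>0$ and $C_0\ge1/c_0$ with the following property. Let $\eta\in(0,1/2]$ and*
$$M\ge C_0\,d\log(nM)/\eta^2. \tag{1}$$
*Let $g_1,\dots,g_m\sim\mathrm{GP}(0,k)$ be independent, with $m\in\{M-1,M\}$. Then, except with probability $e^{-c_0\eta^2M}\le1/M$, the kernel $m^{-1}\sum_ig_ig_i^\top$ is $\eta$-accurate and $\max_iS(g_i)^2\le\eta^2M$.*

The proof (Appendix A.1) bounds the Gaussian width of the directions that $T$ noisy queries can probe. We take $C_0$ sufficiently large in what follows.

### 3.2 The Planning Part

**Algorithm 1** LOI-BO (the planning part)

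1. **Input:** the first batch $(\bar f,g_1,\dots,g_{M-1})$.
2. Set $\hat\mu\leftarrow\bar f$, $\hat k\leftarrow(M-1)^{-1}\sum_ig_ig_i^\top$ and $\hat P\leftarrow\mathrm{GP}(\hat\mu,\hat k)$.
3. Return $\hat k$ and a plan $\pi$ that maximizes $J_{\hat P}$.

**Theorem 1.** *Let $\hat k$ be $\eta$-accurate with $\eta\le1/6$, and fix $a_0\in\mathcal A$. Every plan $\pi$ satisfies*
$$\big|J_{\hat P}(\pi)-J_P(\pi)-(\hat\mu-\mu)(a_0)\big|\le C\eta\lambda W+\mathrm{osc}(\hat\mu-\mu).$$

The proof (Appendix A.2) drives both models with the same innovations. Couplings through Cholesky factors are familiar from adapted optimal transport (Gunasingam & Wong, 2024). Here the factors also depend on the adaptively chosen design.

### 3.3 The Execution Part

The true innovations depend on the unknown kernel, so the learner cannot compute them. Let $(\bar f,g_1,\dots,g_{M-1})$ now denote the second batch, and define
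$$\alpha\triangleq(1+h)^{-1/2},\quad g_0\triangleq\alpha(f-\bar f),\quad k^-\triangleq\frac1M\sum_{i=1}^{M-1}g_ig_i^\top,\quad k^+\triangleq k^-+\frac1Mg_0g_0^\top .$$
Draw $\rho>0$ independently with $M\rho^2\sim\chi^2_M$. By rotation invariance, the law of $\rho g_0$ given $k^+$ is exactly $\mathrm{GP}(0,k^+)$. So the kernel that leaves the objective *in* yields exact innovations at every horizon. Full conformal prediction uses the test item in a similar way (Vovk et al., 2005).

The learner knows only $k^-$. The main effect of the missing rank-one term is to shrink the signal in each innovation by a scalar, while leaving the noise unchanged. That scalar concentrates around a computable value. Algorithm 2 therefore shrinks the residuals and adds fresh noise to restore the noise covariance. To make this possible, it works with the slightly inflated noise covariance
$$\Omega_X\triangleq\sigma^2I+\eta(\hat K_X+\sigma^2I).$$

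**Algorithm 2** LOI-BO (the execution part)

1. **Input:** $\pi$, $\hat k$, $\eta$ and the second batch.
2. Draw $\rho$, the seed $U$ and $\zeta'\sim\mathcal N(0,I_T)$. Set $\nu_0\leftarrow0$.
3. For $t=1,\dots,T$:
   - Query $x_t\leftarrow\pi(U,\xi_{<t})$. Set $\tilde y_t\leftarrow\alpha(y_t-\bar f(x_t))$ and $X\leftarrow(x_1,\dots,x_t)$.
   - Set $H\leftarrow\mathrm{chol}(K^-_X+\Omega_X)$ and $\nu_t\leftarrow\mathrm{tr}\big(K_X^-(K_X^-+\Omega_X)^{-1}\big)$.
   - Set $D\leftarrow\mathrm{diag}\big(\rho-\nu_{s-1}/(\rho M)\big)_{s\le t}$.
   - Set $\Gamma\leftarrow H^{-1}\Omega_XH^{-\top}-\alpha^2\sigma^2DH^{-1}H^{-\top}D$.
   - If $\Gamma\succ0$, let $\xi_t$ be the last coordinate of $DH^{-1}\tilde y_{\le t}+\mathrm{chol}(\Gamma)\zeta'_{\le t}$. Otherwise let $\xi_t\leftarrow\zeta'_t$.
4. Return $\hat x\leftarrow\pi(U,\xi)$.

Shrinkage by one minus the ratio of degrees of freedom to sample size also appears in generalized cross-validation (Golub et al., 1979) and in debiased sketching (Dereziński et al., 2020). We need it to correct the joint law of an entire adaptive sequence.

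**Theorem 2.** *Let $\eta\le1/400$ satisfy (1). For every fixed $\eta$-accurate $\hat k$ and every plan $\pi$, the output of Algorithm 2 satisfies*
$$|\mathbb Ef(\hat x)-J_P(\pi)|\le C(\eta\lambda+\sqrt h)\,W .$$

The proof (Appendix A.3) bounds the Hellinger distance between the algorithm and an ideal process that knows $k^+$. Combining the two parts gives our main result (Appendix A.4).

**Theorem 3.** *Let $\eta\le1/400$ satisfy (1). With $N=2M$ training functions, LOI-BO achieves*
$$\mathrm{OPT}(P)-\mathbb Ef(\hat x)\le C\eta\lambda W.$$
*Consequently, for every $N$ and $d\ge1$, a single learner achieves, for all GP priors with $d_T\le d$,*
$$\mathrm{OPT}(P)-\mathbb Ef(\hat x)\le C\,W\log(eT)\sqrt{\frac{d\log(nN)}N}.$$

*Remark 1.* Computing an optimal plan is expensive, as it is when the prior is known. However, any acquisition rule run under $\hat P$ defines a plan, and Theorems 1 and 2 apply to that plan as well. Apart from its calls to $\pi$, Algorithm 2 takes $O(T^3+MT^2)$ operations when the factors are updated incrementally.

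*Remark 2.* For Gaussian bandits with $p$ correlated arms, or linear bandits in dimension $p$, we have $d_T\le p$ at every horizon. Thus $\tilde O(p/\varepsilon^2)$ training tasks suffice for loss $\varepsilon W$, compared with order $p^2/\varepsilon^2$ through total variation. Here $\tilde O$ hides logarithms of $n$, $T$ and $1/\varepsilon$.

### 3.4 Analysis and Discussion

The scale $W$ is appropriate when the budget is too small to resolve $f$. For large budgets, the optimal simple regret is already $\tilde O(\sigma\sqrt{d/T})$, and the loss should be a small fraction of that quantity. A warm start with $T_0$ additional queries achieves this with essentially the same number of training functions (Appendix A.5).

**Theorem 4.** *Consider the simple criterion with $\mathcal A\subseteq\mathcal Q$. Let $\delta\in(0,1)$, $\eta\le1/400$, $\iota\triangleq\log(nM/\delta)$ and $M_0\triangleq\lceil4C_0d\iota\rceil$. Suppose $M\ge M_0/\eta^2$ and $2M_0\le T_0\le T/2$. There is a learner that uses at most $3M$ training functions and $T+T_0$ queries and achieves*
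$$\mathrm{OPT}(P)-\mathbb Ef(\hat x)\le C\eta\lambda\iota\,\sigma\sqrt{d/T_0}+\delta W,$$
*where $\mathrm{OPT}(P)$ is the optimum for $T$ queries.*

For example, a squared exponential prior on a bounded subset of $\mathbb R^p$ has $\gamma_T=O(\log^{p+1}T)$ (Srinivas et al., 2010). Take a domain of size polynomial in $T$ and allow one percent more queries. Then polylogarithmically many training functions reduce the loss to any fixed fraction of $\sigma/\sqrt T$. The learner is told neither the form of the kernel nor the coordinates of the points.

Finally, the factor $\sqrt{d/N}$ in Theorem 3 is necessary at every horizon $T\ge d$ (Appendix A.6).

**Theorem 5.** *Let $3\le d\le T$, $\sigma>0$, $N\ge1$ and $\varepsilon\triangleq\min\{1,\sqrt{d/N}\}$. Consider the simple criterion in either of these settings:*

*(a) $\mathcal Q=\mathcal A=\mathcal X$ and $n\ge T^{C/\varepsilon^2}$;*

*(b) $|\mathcal A|=2$, $\mathcal Q=\mathcal X\setminus\mathcal A$ and $n=\lfloor d/3\rfloor+2$.*

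*For every learner, some GP prior with $d_T\le d$ has $\mathrm{OPT}(P)-\mathbb Ef(\hat x)\ge c\,\varepsilon W>0$.*

Part (b) matches Theorem 3 up to logarithms of $d$, $T$ and $N$. Part (a) concerns standard BO and uses a domain of polynomial size for each fixed $\varepsilon$. As $\varepsilon\to0$, the factor $\log n$ in the upper bound grows on that family.

## 4. Conclusion and Future Work

Up to logarithmic factors, $d/\varepsilon^2$ training functions are necessary and sufficient to come within $\varepsilon W$ of the Bayes-optimal policy for all GP priors of effective dimension $d$. Several questions remain. We have not determined the sharp logarithmic factors, or whether the additional queries in Theorem 4 can be removed. It would also be useful to handle training functions that are observed noisily or only in part.

## A. Proofs and derivations

Besides Gaussian concentration for Lipschitz functions, we use two published results.

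*Matrix deviation* (Liaw et al., 2017). Let $\Theta$ be an $m\times p$ standard Gaussian matrix, $\theta\sim\mathcal N(0,I_p)$, and $\mathcal V\subset\mathbb R^p$ a bounded symmetric set. With probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal V}\big|\|\Theta v\|-\sqrt m\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal V}\langle\theta,v\rangle+u\sup_{v\in\mathcal V}\|v\|\Big).$$

*Talagrand's comparison inequality* (Vershynin, 2018, Section 8.6). Let $(Z_a)_{a\in\mathcal A}$ be centered, with $\mathbb Ee^{s(Z_a-Z_b)}\le e^{s^2\kappa^2\Delta(a,b)^2/2}$ for all $s,a,b$. Then $\mathbb E\max_aZ_a\le C\kappa\,\mathbb E\max_{\mathcal A}(f-\mu)$.

### A.1 Proof of Lemma 1

Let $\Phi_X$ have rows $\phi(x_t)$, and put
$$\mathcal U_0\triangleq\{\Phi_X^\top L_X^{-\top}v:\ X\in\mathcal Q^T,\ \|v\|\le1\}.$$
This set lies in the unit ball because $K_X\preceq\Sigma_X$. For $g=\langle\phi(\cdot),\theta\rangle$ we have $S(g)=\sup_{u\in\mathcal U_0}\langle\theta,u\rangle$, which is $1$-Lipschitz in $\theta$. We first show that
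$$\mathbb ES(g)\le C\sqrt{d\log n}. \tag{2}$$

Suppose $d_T>T/2$. Then $S(g)$ is a maximum of at most $n^T$ functions that are $1$-Lipschitz and have mean at most $\sqrt T$. So $\mathbb ES(g)\le\sqrt T+\sqrt{2T\log n}$, which gives (2).

Suppose $d_T\le T/2$. Let $\bar\theta$ be the posterior mean of $\theta$ after noisy observations on the design $X^\circ$ of Lemma 8. Then $\mathbb E\|\bar\theta\|^2=\mathrm{tr}(K_{X^\circ}\Sigma_{X^\circ}^{-1})\le d$. For $x\in\mathcal Q$, the variable $\langle\phi(x),\theta-\bar\theta\rangle$ is a centered Gaussian with variance at most $2\sigma^2d/T$. Since $\|L_X^{-\top}v\|_1\le\sqrt T/\sigma$,
$$S(g)\le\|\bar\theta\|+\frac{\sqrt T}\sigma\max_{x\in\mathcal Q}|\langle\phi(x),\theta-\bar\theta\rangle| .$$
Taking expectations gives (2).

By (1) and (2), $\mathbb ES(g)\le\eta\sqrt M/2$. Hence $\max_iS(g_i)\le\eta\sqrt M$ except with probability $Me^{-\eta^2M/8}$. This implies (A3), because $\mathrm{tr}(\Sigma_X^{-1}K_X')=m^{-1}\sum_i\|L_X^{-1}(g_i)_X\|^2$.

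Let $\mathcal U$ consist of $\mathcal U_0$ and the unit vectors $(\phi(a)-\phi(b))/\Delta(a,b)$ with $\Delta(a,b)>0$. The symmetric set $\mathcal V\triangleq\mathcal U+\mathcal U$ has radius at most $2$ and Gaussian width at most $C\sqrt{d\log n}$. Let $\Theta$ have rows $\theta_i$. Matrix deviation with $u=c\eta\sqrt M$ gives
$$|v^\top(\Theta^\top\Theta/m-I)v|\le2\eta\quad\text{for all }v\in\mathcal V,$$
except with probability $2e^{-c^2\eta^2M}$. By polarization, $|u^\top(\Theta^\top\Theta/m-I)u'|\le\eta$ for all $u,u'\in\mathcal U$. This yields (A1) and (A2). Under (1), the two failure probabilities sum to at most $e^{-c_0\eta^2M}$. ∎

### A.2 Proof of Theorem 1

Call a family of matrices $(\Sigma'_X)$ *nested* if its leading $t\times t$ block depends only on $x_1,\dots,x_t$, for every $t$.

**Lemma 2.** *Let $\eta\le1/6$, let $k'$ satisfy (A2), and let $(\Sigma_X')$ be nested with $(1-3\eta)\Sigma_X\preceq\Sigma'_X\preceq(1+3\eta)\Sigma_X$. Put $\ell'_X(a)\triangleq\mathrm{chol}(\Sigma'_X)^{-1}k'_X(a)$. Every plan driven by $\xi\sim\mathcal N(0,I_T)$ satisfies*
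$$\big|\mathbb E\langle\ell'_X(\hat x)-\ell_X(\hat x),\xi\rangle\big|\le C\eta\lambda W.$$

*Proof.* Write $\Sigma_X'=L_X(I+E)L_X^\top$ with $\|E\|\le3\eta$. Then $\mathrm{chol}(\Sigma'_X)=L_X\,\mathrm{chol}(I+E)$. By (A2),
$$\ell_X'(a)-\ell_X'(b)=\mathrm{chol}(I+E)^{-1}\big(\ell_X(a)-\ell_X(b)+e\big),\qquad\|e\|\le\eta\Delta(a,b).$$
Also $\|\ell_X(a)-\ell_X(b)\|\le\Delta(a,b)$, since $\|L_X^{-1}\Phi_X\|\le1$. Lemma 7 now shows, for every design, that
$$\|(\ell'_X-\ell_X)(a)-(\ell'_X-\ell_X)(b)\|\le\kappa\Delta(a,b),\qquad\kappa\triangleq C\eta\lambda .$$

Let $Z_a\triangleq\langle\ell_X'(a)-\ell_X(a),\xi\rangle$. The coefficient of $\xi_t$ is a function of $(U,\xi_{<t})$, so $\mathbb EZ_a=0$. Moreover, $Z_a-Z_b=\sum_t\delta_t\xi_t$ with predictable $\delta_t$ and $\sum_t\delta_t^2\le\kappa^2\Delta(a,b)^2$. The variable $\exp(s\sum_t\delta_t\xi_t-\frac{s^2}2\sum_t\delta_t^2)$ has mean one, so Talagrand's comparison inequality applies to both $Z$ and $-Z$. Since $\min_aZ_a\le Z_{\hat x}\le\max_aZ_a$, the claim follows. ∎

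*Proof of the theorem.* Apply Lemma 2 with $k'=\hat k$ and $\Sigma_X'=\hat K_X+\sigma^2I$. The mean terms in the two values differ by $\mathbb E(\hat\mu-\mu)(\hat x)$, which is within $\mathrm{osc}(\hat\mu-\mu)$ of $(\hat\mu-\mu)(a_0)$. ∎

### A.3 Proof of Theorem 2

Let $G$ be the $n\times M$ matrix with columns $g_0,\dots,g_{M-1}$. These columns are independent $\mathrm{GP}(0,k)$ samples. The centered process $f-\mu-\alpha g_0$ is uncorrelated with $G$, and hence independent of it. Since $\tilde y_t=g_0(x_t)+\alpha\sigma\zeta_t$, the output is a function of $(G,\rho,U,\zeta,\zeta')$. Therefore
$$\mathbb Ef(\hat x)=\mathbb E[\mu(\hat x)+\alpha g_0(\hat x)]. \tag{3}$$

We suppress the design in the notation. Put
$$\Sigma^+\triangleq K^++\Omega,\quad L^+\triangleq\mathrm{chol}(\Sigma^+),\quad B\triangleq\mathrm{chol}(\Omega),\quad r\triangleq H^{-1}(g_0)_X .$$
Let $\nu_t^+$ be $\mathrm{tr}(K^+(\Sigma^+)^{-1})$ computed on the first $t$ queries. It is the sum of the first $t$ diagonal entries of $(L^+)^{-1}K^+(L^+)^{-\top}$, so it is nondecreasing. On those queries, $\nu_t^+-\nu_t$ is the trace of
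$$\Omega^{1/2}\big[(K^-+\Omega)^{-1}-(\Sigma^+)^{-1}\big]\Omega^{1/2}.$$
This matrix has rank at most one and lies between $0$ and $I$. Thus
$$0\le\nu_t^+-\nu_t\le1. \tag{4}$$

If $k^+$ is $\eta$-accurate, then every design satisfies
$$(1-\eta)\Sigma\preceq\Sigma^+\preceq(1+3\eta)\Sigma,\qquad\nu_T^+\le2\eta^2M,\qquad\|B^{-1}H\|^2\le2/\eta . \tag{5}$$
The first bound follows from (A1) for $k^+$ and $\hat k$, and the second then follows from (A3). The third follows from $HH^\top\preceq\Sigma^+$ and $\Omega\succeq\eta(1-\eta)\Sigma$.

Let $\mathcal G$ be the event that $k^+$ is $\eta$-accurate, $S(g_0)^2\le\eta^2M$ and $|\rho-1|\le\eta/8$. It depends only on $(G,\rho)$. Lemma 1 and concentration of $\rho$ give $\mathbb P(\mathcal G^c)\le2/M$. On $\mathcal G$, the quantity $q\triangleq(g_0)_X^\top(\Sigma^+)^{-1}(g_0)_X$ is at most $2\eta^2M$. The Sherman–Morrison formula then gives
$$\|r\|^2=\frac q{1-q/M}\le3\eta^2M. \tag{6}$$

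**The ideal process.** Let $\omega\sim\mathcal N(0,I_T)$ be independent of $(G,\rho,U)$. The ideal process feeds the plan with
$$\xi=(L^+)^{-1}y',\qquad y'\triangleq\rho\,(g_0)_X+B\omega . \tag{7}$$
This is well defined recursively, because all the matrices are lower triangular and nested. Let $\mathbb P_{\rm id}$ and $\mathbb P_{\rm alg}$ be the laws of $(G,\rho,U,\xi)$ under the ideal process and under Algorithm 2. They have the same marginal on $(G,\rho,U)$.

To analyze (7), realize $G$ as $\tilde GO$. Here $\tilde G$ has the law of $G$, and $O$ is an independent Haar orthogonal matrix. Let $z$ be $\rho\sqrt M$ times the first column of $O$. Then $z\sim\mathcal N(0,I_M)$ is independent of $\tilde G$, and
$$k^+=\tilde G\tilde G^\top/M,\qquad\rho g_0=\tilde Gz/\sqrt M .$$
Equation (7) applies the matrix $(L^+)^{-1}[\tilde G_X/\sqrt M,\ B]$ to the vector $(z,\omega)$. This matrix has orthonormal, predictable rows. Let $w_t$ consist of the first $M$ entries of row $t$. By Lemma 6, given $(\tilde G,U)$ the vector $\xi$ is standard normal, and
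$$z\mid\tilde G,U,\xi_{\le t}\sim\mathcal N(\bar z_t,\Pi_t),\qquad\bar z_t\triangleq\sum_{s\le t}w_s\xi_s,\qquad\Pi_t\triangleq I-\sum_{s\le t}w_sw_s^\top . \tag{8}$$
In particular, $\nu_t^+=\sum_{s\le t}\|w_s\|^2$ and
$$\mathbb E_{\rm id}[\rho g_0(a)\mid\tilde G,U,\xi]=\langle(L^+)^{-1}k_X^+(a),\xi\rangle . \tag{9}$$

**Lemma 3.** *If $k^+$ is $\eta$-accurate, then*
$$\mathbb E_{\rm id}\Big[\max_t\big(\langle z,\bar z_t\rangle-\nu_t^+\big)^2\ \Big|\ \tilde G\Big]\le C\eta^2M\lambda.$$

*Proof.* All expectations are conditional on $\tilde G$. Put $\bar\nu\triangleq2\eta^2M\ge1$, and split
$$\langle z,\bar z_t\rangle-\nu_t^+=Y_t+\langle z-\bar z_t,\bar z_t\rangle,\qquad Y_t\triangleq\|\bar z_t\|^2-\nu_t^+ .$$
The process $Y$ is a martingale with increments $2\langle\bar z_{t-1},w_t\rangle\xi_t+\|w_t\|^2(\xi_t^2-1)$. Hence
$$\mathbb EY_T^2=\mathbb E\sum_t\big(4\langle\bar z_{t-1},w_t\rangle^2+2\|w_t\|^4\big).$$
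The nonnegative process $\bar z_t^\top\Pi_t\bar z_t$ starts at zero. Its conditional expected increment is $w_t^\top\Pi_tw_t-\langle\bar z_{t-1},w_t\rangle^2$. Summing over $t$ and using $\Pi_t\preceq I$ gives
$$\mathbb E\sum_t\langle\bar z_{t-1},w_t\rangle^2\le\mathbb E\nu_T^+\le\bar\nu.$$
Since $\|w_t\|\le1$, we get $\mathbb EY_T^2\le6\bar\nu$. Doob's inequality gives $\mathbb E\max_tY_t^2\le24\bar\nu$, and therefore $\mathbb E\max_t\|\bar z_t\|^4\le C\bar\nu^2$.

By (8), $|\langle z-\bar z_t,\bar z_t\rangle|\le\|\bar z_t\|\,|n_t|$, where each $n_t$ is marginally standard normal. As $\mathbb E\max_tn_t^4\le C\lambda^2$, the Cauchy–Schwarz inequality gives $\mathbb E\max_t\langle z-\bar z_t,\bar z_t\rangle^2\le C\bar\nu\lambda$. ∎

**Lemma 4.** *Fix $(G,\rho)\in\mathcal G$ and $U$. Then $\Gamma\succ0$ in every iteration, and Algorithm 2 produces*
$$\xi=Dr+H^{-1}B\omega'\quad\text{with }\omega'\sim\mathcal N(0,I_T).$$

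*Proof.* Let $A\triangleq\alpha\sigma B^{-1}HDH^{-1}$, which is lower triangular and nested. By (4) and (5), $\|D-\rho I\|\le3\eta^2$. Since $\Omega\succeq(1+\eta)\sigma^2I$, we have $\sigma\|B^{-1}\|\le(1+\eta)^{-1/2}$ and $\sigma\|H^{-1}\|\le1$. Thus, for $\eta\le1/400$,
$$\|A\|\le\frac{1+\eta/8}{\sqrt{1+\eta}}+\sqrt{2/\eta}\cdot3\eta^2<1.$$
It follows that $\Gamma=H^{-1}B(I-AA^\top)B^\top H^{-\top}\succ0$. Its Cholesky factor is $H^{-1}BA'$, where $A'\triangleq\mathrm{chol}(I-AA^\top)$. Therefore
$$\xi=DH^{-1}\tilde y+H^{-1}BA'\zeta'=Dr+H^{-1}B\omega',\qquad\omega'\triangleq A\zeta+A'\zeta'.$$
The rows of $[A,\ A']$ are orthonormal. Row $t$ is determined by $\xi_{<t}$, and hence by $\omega'_{<t}$. Lemma 6 shows that $\omega'$ is standard normal. ∎

**Lemma 5.** *The squared Hellinger distance $d_H^2\triangleq\int(\sqrt{d\mathbb P_{\rm id}}-\sqrt{d\mathbb P_{\rm alg}})^2$ is at most $C\eta^3\lambda+4/M$.*

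*Proof.* Fix $(G,\rho)\in\mathcal G$ and $U$. Since $\Sigma^+=H(I+rr^\top/M)H^\top$, we have $L^+=H\,\mathrm{chol}(I+rr^\top/M)$. Let $u\triangleq H^{-1}y'$. The equation $\xi=\mathrm{chol}(I+rr^\top/M)^{-1}u$ reads
$$u_t=\beta_{t-1}r_t+s_t\xi_t,$$
where $\beta_0\triangleq0$ and
$$s_t\triangleq\Big(1+\frac{r_t^2}{M+\|r_{<t}\|^2}\Big)^{1/2},\qquad\beta_t\triangleq\frac1Mr_{\le t}^\top\Big(I+\frac{r_{\le t}r_{\le t}^\top}M\Big)^{-1}u_{\le t}.$$
Computed on the first $t$ queries,
$$\beta_t=\frac1M(g_0)_X^\top(\Sigma^+)^{-1}y'=\frac{\langle z,\bar z_t\rangle}{\rho M}.$$
Put $\hat\beta_t\triangleq\nu_t/(\rho M)$. By (4),
$$|\beta_t-\hat\beta_t|\le\frac2M\big(|\langle z,\bar z_t\rangle-\nu_t^+|+1\big). \tag{10}$$

Regard all these quantities as functions of the path $\xi$, and define
$$\Psi(\xi)\triangleq B^{-1}H\big(s_t\xi_t+(\beta_{t-1}-\rho)r_t\big)_t,\qquad\Psi'(\xi)\triangleq B^{-1}H\big(\xi_t+(\hat\beta_{t-1}-\rho)r_t\big)_t .$$
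Under the ideal law, $\Psi=\omega$ is standard normal. Under the algorithm, $\Psi'=\omega'$ is standard normal by Lemma 4.

Given $\xi_{<t}$, both $\Psi_t$ and $\Psi_t'$ are increasing affine functions of $\xi_t$, and their slopes have ratio $s_t$. So $\Psi'_t=\Psi_t/s_t+b_t$ for a predictable $b_t$. The conditional law of $\Psi_t'$ is thus $\mathcal N(b_t,s_t^{-2})$ in the ideal process and $\mathcal N(0,1)$ in the algorithm. Because $s_t\ge1$, the Kullback–Leibler divergence between these laws is
$$\tfrac12(b_t^2+s_t^{-2}-1)+\log s_t\le\tfrac12b_t^2+(s_t-1)^2 .$$
Also $b_t=\mathbb E_{\rm id}[\Psi_t'-\Psi_t\mid\xi_{<t}]$. By the chain rule and Jensen's inequality, the divergence between the two conditional laws of $\xi$ is at most the ideal expectation of
$$\tfrac12\|\Psi-\Psi'\|^2+\sum_t(s_t-1)^2 .$$

By (6), $\sum_t(s_t-1)^2\le\|r\|^4/(4M^2)\le3\eta^4$. By (5) and (6),
$$\|\Psi-\Psi'\|^2\le\frac4\eta\Big(3\eta^4\max_t\xi_t^2+3\eta^2M\max_t(\beta_t-\hat\beta_t)^2\Big).$$
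Now average over $(G,\rho)\in\mathcal G$ and $U$. After inserting (10), enlarge $\mathcal G$ to the event that $k^+$ is $\eta$-accurate, which depends only on $\tilde G$. Lemma 3 and $\mathbb E_{\rm id}\max_t\xi_t^2\le C\lambda$ bound the result by $C\eta^3\lambda$.

The conditional squared Hellinger distance is at most the conditional divergence on $\mathcal G$, and at most $2$ on $\mathcal G^c$. This proves the lemma. ∎

*Proof of the theorem.* Fix $a_0\in\mathcal A$ and let
$$V\triangleq(\mu+\rho g_0)(\hat x)-(\mu+\rho g_0)(a_0).$$
Then $|V|\le\bar V\triangleq\mathrm{osc}(\mu)+\rho\,\mathrm{osc}(g_0)$. Since $\max_{a,b}\Delta(a,b)\le CW$, Gaussian concentration gives $\mathbb E\,\mathrm{osc}(g_0)^2\le CW^2$, and hence $\mathbb E\bar V^2\le CW^2$. We make three comparisons.

First, (3) and $\mathbb E(\alpha-\rho)^2\le C(h+1/M)$ give
$$|\mathbb Ef(\hat x)-\mu(a_0)-\mathbb E_{\rm alg}V|\le C(\sqrt h+M^{-1/2})W.$$

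Second, the Cauchy–Schwarz inequality and Lemma 5 give
$$|\mathbb E_{\rm alg}V-\mathbb E_{\rm id}V|\le2(\mathbb E\bar V^2)^{1/2}d_H\le C(\eta\lambda+M^{-1/2})W.$$

Third, when $k^+$ is $\eta$-accurate, (5), (9) and Lemma 2 give
$$|\mathbb E_{\rm id}[V\mid\tilde G]+\mu(a_0)-J_P(\pi)|\le C\eta\lambda W.$$
The complementary event has probability at most $1/M$. It contributes at most $CW/\sqrt M$, by the bound on $\mathbb E\bar V^2$ and because $|J_P(\pi)-\mu(a_0)|\le W$.

Adding the three bounds and using $M^{-1/2}\le\eta$ completes the proof. ∎

### A.4 Proof of Theorem 3

Condition on $\hat\mu$, which is independent of $\hat k$. If $\hat k$ is $\eta$-accurate, apply Theorem 1 to the selected plan $\pi$ and to an optimal plan for $P$. This gives
$$J_P(\pi)\ge\mathrm{OPT}(P)-C\eta\lambda W-2\,\mathrm{osc}(\hat\mu-\mu).$$
The second batch and $f$ are independent of the first batch, so Theorem 2 applies. The event that $\hat k$ is not $\eta$-accurate has probability at most $1/M$, and the conditional loss on it is at most $W$. Hence, with $h$ the parameter of the second batch,
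$$\mathrm{OPT}(P)-\mathbb E[f(\hat x)\mid\hat\mu]\le C(\eta\lambda+\sqrt h)W+2\,\mathrm{osc}(\hat\mu-\mu). \tag{11}$$
Here $h=1/M\le\eta^2$ and $\mathbb E\,\mathrm{osc}(\hat\mu-\mu)\le W/\sqrt M$, which proves the first claim.

For the second claim, take $M=\lfloor N/2\rfloor$ and choose $\eta$ to make (1) an equality. If $N<4$ or this $\eta$ exceeds $1/400$, the trivial bound $W$ suffices. ∎

### A.5 Proof of Theorem 4

*Warm start.* Form an empirical kernel $k^0$ from $M_0$ training functions. By Lemma 1, it satisfies (A1) with accuracy $1/2$ except with probability $\delta$. Failure contributes at most $\delta W$ to the loss, so we condition on success.

The rank of $k^0$ is at most $M_0\le T_0/2$. Lemma 8 gives a design $X^\circ\in\mathcal Q^{T_0}$ whose posterior variance under $k^0$ is at most $2\sigma^2M_0/T_0$ on $\mathcal Q$. Query this design and call the observations $y^\circ$. The prediction weights
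$$w(x)\triangleq(K^0_{X^\circ}+\sigma^2I)^{-1}k^0_{X^\circ}(x)$$
span a space of dimension $q\le M_0$. Let $s\in\mathbb R^q$ list the inner products of $y^\circ$ with an orthonormal basis of this space.

For $x\in\mathcal Q$, consider the design $X^\circ$ followed by $T_0$ copies of $x$. Its length is at most $T$, so (A1) applies to it. Use the coefficient vector $(-w(x),1/T_0,\dots,1/T_0)$ to obtain
$$\mathrm{Var}\big(f(x)-w(x)^\top y^\circ\big)+\frac{\sigma^2}{T_0}\le2\Big(\frac{2\sigma^2M_0}{T_0}+\frac{\sigma^2}{T_0}\Big).$$
Since $w(x)^\top y^\circ$ is a function of $s$, the law $P'=\mathrm{GP}(\mu',k')$ of $f$ given $s$ satisfies
$$k'(x,x)\le v\triangleq5\sigma^2M_0/T_0\quad\text{on }\mathcal Q.$$
Its effective dimension is at most $d$, because $k'\preceq k$. Also $\mathbb E\,\mathrm{OPT}(P')\ge\mathrm{OPT}(P)$, because a policy may ignore $s$.

*Batches for $P'$.* Take $M+q$ fresh training functions, and simulate the summary $s_i$ of each using fresh noise. Given all the summaries, the $f_i$ are independent GPs with covariance $k'$. Their means are the same affine function of $s_i$ as $\mu'$ is of $s$.

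Let $u$ be the minimum-norm vector with $\sum_iu_i=1$ and $\sum_iu_is_i=s$. Then $\bar f\triangleq\sum_iu_if_i\sim\mathrm{GP}(\mu',hk')$ with $h=\|u\|^2$. An orthonormal basis of solutions to the homogeneous constraints gives $M-1$ independent $\mathrm{GP}(0,k')$ samples. They are independent of $\bar f$, since $u$ is orthogonal to these solutions. We thus have a batch for $P'$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb Eh=\frac1{M+q}+\Big(1+\frac1{M+q}\Big)\frac q{M-2}\le C\eta^2 .$$
Build two such batches, with parameters $h_1$ and $h_2$. In total, at most $2M+3M_0\le3M$ training functions are used.

*Discarding poor points.* Condition on the summaries. Let $R\triangleq C\sqrt{v\iota}$, with $C$ large enough that
$$\mathbb E\,\mathrm{osc}(f-\mu')\le R,\qquad\mathbb E(\mathrm{osc}(f-\mu')-R)_+\le R/M.$$
Run LOI-BO with $\mathcal A$ replaced by $\mathcal A'\triangleq\{a\in\mathcal A:\hat\mu(a)\ge\max_{\mathcal A}\hat\mu-R\}$. Put $e\triangleq\mathrm{osc}(\hat\mu-\mu')$, so that $\mathbb Ee\le\sqrt{h_1}R$.

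Given $\hat\mu$, the expected range of $f$ on $\mathcal A'$ is at most $2R+e$. Replacing a recommendation outside $\mathcal A'$ by the maximizer of $\hat\mu$ loses at most $(\mathrm{osc}(f-\hat\mu)-R)_+$. So the restriction lowers the optimum by at most $R/M+e$. By (11),
$$\mathrm{OPT}(P')-\mathbb E[f(\hat x)\mid\hat\mu]\le C(\eta\lambda+\sqrt{h_2})(2R+e)+3e+R/M .$$
Averaging over $\hat\mu$ and the summaries bounds the right side by $C\eta\lambda R$. Finally, $R\le C\iota\sigma\sqrt{d/T_0}$. ∎

### A.6 Proof of Theorem 5

Let $m\triangleq\lfloor d/3\rfloor\ge d/5$ and $p\triangleq n-m\ge2$. Let $\kappa\triangleq c_1\varepsilon$, where $c_1\le1$ is a small constant chosen below. By rescaling the prior, we may assume $\sigma^2=\lfloor T/m\rfloor$.

On $m$ *auxiliary* points, the values of $f$ are the coordinates of $\theta\sim\mathcal N(0,I_m)$. On the other $p$ points, which form $\mathcal A$ in setting (b),
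$$f(x)=\kappa\langle b_x,\theta\rangle+e_x,$$
where the $e_x$ are independent standard normals. The vectors $b=(b_x)$ specify the prior. Each $K_X$ is a sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $T$. Weyl's inequalities give $d_T\le m+T/\sigma^2\le3m\le d$. We draw the $b_x$ independently from $\mathcal N(0,I_m/m)$.

*A policy that knows $b$.* Query each auxiliary point $\lfloor T/m\rfloor$ times. The posterior mean of $\theta$ is $\bar\theta\sim\mathcal N(0,I_m/2)$, independent of $b$. Recommending the maximizer of $\langle b_x,\bar\theta\rangle$ shows that
$$\mathbb E_b\,\mathrm{OPT}\ge c_2\kappa\sqrt{\log p}$$
for an absolute constant $c_2>0$.

*Any learner.* Let $F\in\mathbb R^{N\times m}$ hold the auxiliary values of the training functions. Given the training data, the $b_x$ are independent $\mathcal N(\bar b_x,\Lambda)$, where $\Lambda=(mI+\kappa^2F^\top F)^{-1}$. Given $F$, each $\bar b_x$ is a centered Gaussian with covariance $I/m-\Lambda\preceq\kappa^2F^\top F/m^2$. Since $\mathbb E\|F\theta\|^2=Nm$,
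$$\mathbb E\max_x|\kappa\langle\bar b_x,\theta\rangle|\le\kappa^2\sqrt{N/m}\,\sqrt{2\log(2p)}\le\tfrac14c_2\kappa\sqrt{\log p},$$
provided $c_1$ is small enough.

Given the training data and $\theta$, the remainders $f(x)-\kappa\langle\bar b_x,\theta\rangle$ are independent $\mathcal N(0,s^2)$. Here $s^2=1+\kappa^2\theta^\top\Lambda\theta$, so $\mathbb Es^2\le2$.

In setting (b), the remainders are conditionally independent of $\hat x$ and contribute zero. In setting (a), the learner queries or recommends at most $T+1$ of these points, and each remainder is fresh when its point is first selected. So they contribute at most $C\sqrt{\log T}$. The same bound covers the recommendation of an auxiliary point. When $n\ge T^{C/\varepsilon^2}$ with $C$ large enough, these terms total at most $\frac14c_2\kappa\sqrt{\log p}$.

The loss averaged over $b$ is therefore at least $\frac12c_2\kappa\sqrt{\log p}$. In both settings, $\mathbb E_bW\le C\sqrt{\log p}$. Hence some $b$ has loss at least $c\,\varepsilon W$. ∎

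### A.7 Auxiliary results

**Lemma 6.** *Let $Z$ be a standard normal vector. Let $e_1,\dots,e_T$ be orthonormal and put $\xi_t\triangleq\langle e_t,Z\rangle$. Suppose each $e_t$ is a function of $\xi_{<t}$ and of side information independent of $Z$. Then, given the side information, $\xi\sim\mathcal N(0,I_T)$ and*
$$Z\mid\xi_{\le t}\sim\mathcal N\Big(\sum_{s\le t}\xi_se_s,\ I-\sum_{s\le t}e_se_s^\top\Big).$$

*Proof.* Assume the formula for $t-1$. Given $\xi_{<t}$, the vector $e_t$ is fixed and orthogonal to its predecessors, so $\xi_t\sim\mathcal N(0,1)$. Gaussian conditioning on $\xi_t$ gives the formula for $t$. ∎

Taking $Z=(\theta,\zeta)$ and the rows of $L_X^{-1}[\Phi_X,\ \sigma I]$ proves the statements about innovations in Section 2. The next bound is of the type studied by Edelman & Mascarenhas (1995).

**Lemma 7.** *If $E$ is a symmetric $T\times T$ matrix with $\|E\|\le1/2$, then $\|\mathrm{chol}(I+E)^{-1}-I\|\le C\lambda\|E\|$.*

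*Proof.* Let $\mathcal T$ keep the strictly lower triangular part of a matrix and half of its diagonal. Recursive bisection splits the strictly lower part into $\lceil\log_2T\rceil$ levels. The blocks within one level occupy disjoint rows and disjoint columns, so $\|\mathcal T(A)\|\le C\lambda\|A\|$.

Let $L(s)\triangleq\mathrm{chol}(I+sE)$ for $s\in[0,1]$. Differentiating $LL^\top=I+sE$ gives $L^{-1}L'=\mathcal T(L^{-1}EL^{-\top})$. Since $\|L^{-1}\|\le\sqrt2$, the derivative $(L^{-1})'=-L^{-1}L'L^{-1}$ has norm at most $C\lambda\|E\|$. Integrating over $s$ proves the claim. ∎

The last lemma is an exchange argument in the manner of Kiefer & Wolfowitz (1960). It holds for any kernel and any horizon.

**Lemma 8.** *Suppose $d_T\le T/2$, and let $X^\circ$ maximize $\det\Sigma_X$ over $\mathcal Q^T$. After noisy observations on $X^\circ$, the posterior variance is at most $2\sigma^2d_T/T$ at every point of $\mathcal Q$.*

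*Proof.* Let $v_t(x)$ be the posterior variance when the $t$-th observation is omitted, and put $v_t\triangleq v_t(x_t^\circ)$. Replacing $x_t^\circ$ by $x$ multiplies the determinant by $(\sigma^2+v_t(x))/(\sigma^2+v_t)$. Maximality gives $v_t(x)\le v_t$ on $\mathcal Q$.

The $t$-th diagonal entry of $K_{X^\circ}\Sigma_{X^\circ}^{-1}$ equals $v_t/(\sigma^2+v_t)$. These entries sum to at most $d_T$, so one of them is at most $d_T/T\le1/2$. For that index, $v_t\le2\sigma^2d_T/T$. Restoring the omitted observation can only lower the variance. ∎
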